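# High-Dimensional Data Integration: Exact Communication Cost and Fundamental Limitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Least Squares (PLS) can recover a component shared by two paired datasets even when principal component analysis finds it in neither. We determine how much information must pass between the datasets for any method to do so. Two sites hold matrices with $n$ rows and proportionally many columns. Each matrix contains a joint rank-one component, individual components and Gaussian noise. Suppose that the joint component is below the detection threshold of each matrix, and that an explicit two-view signal-to-noise ratio $\theta$ exceeds one. We prove that recovery then costs
$$(1+o(1))\,\frac{n\log_2 n}{\theta-1}\ \text{ bits}.$$
The lower bound holds for arbitrary interactive protocols with any number of messages. More generally, we find the exact exponent of the best overlap for every budget of order $n\log n$ bits and $\log n$ messages. This gives the trade-off between bits and messages in closed form. A filtered and quantized PLS iteration attains it.

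## 1. Introduction

Let $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ hold two sets of measurements on the same $n$ individuals. PLS looks for unit vectors $u,v$ maximizing $\langle Xu,Yv\rangle$. Wold's classical algorithm finds them through the iteration
$$t\ \leftarrow\ XX^\top\,YY^\top t ,$$
in which the two blocks exchange only score vectors of length $n$.

Léger and Chatelain [14] analyzed PLS in the following regime, which we also adopt.

**Assumption 1.1 (High-dimensional asymptotic regime).** As $n\to\infty$, $n/p\to\beta_p\in(0,\infty)$ and $n/q\to\beta_q\in(0,\infty)$.

For perfectly aligned joint components, they showed that PLS succeeds whenever separate principal component analysis (PCA) does. It also succeeds at signal strengths where PCA fails on both matrices. There the joint component is found only because the datasets are analyzed together.

We ask how much of one dataset must be seen by the other in that region. We place $X$ and $Y$ at two sites, allow unlimited local computation, and count the bits exchanged. This covers every way of compressing each block before a joint analysis, and every iterative two-block algorithm run in finite precision.

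A useful estimate of the joint score can be written with $O(n)$ bits, while the data occupy order $n^2$ bits. We show that the cost is of order $n\log n$ and find its leading constant.

### 1.1. Related Works

**Two-view spiked models.** The threshold for a single matrix is the Baik–Ben Arous–Péché transition [1, 2]. The PLS threshold was computed in [14, 17]. The optimal threshold with full access to both matrices was studied in [13, 15]. Du, Hu and Lepsveridze [5] attained it with a spectral method and proved a matching impossibility result. See [22] for several Wigner views. None of these works restricts communication.

**Lower bounds for eigenvector computation.** Simchowitz, El Alaoui and Recht [20] proved that finding a spike takes $\Omega(\log n)$ matrix–vector queries. Their idea, which we also use, is that the overlap can grow only geometrically. Kacham and Woodruff [12] proved that $\Omega(\log(n^2/k)/\log\log n)$ rounds of $k$ linear measurements are needed. These are the closest results known to us. They count queries of a prescribed form. They do not bound the number of bits in a protocol whose messages are nonlinear, very short and very numerous.

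**Estimation under communication constraints.** Data processing inequalities give the order of the cost for several problems in which the samples are divided among sites [3, 23]. Hadar, Liu, Polyanskiy and Shayevitz [9] found an exact constant for estimating a scalar correlation between two sites. One message is asymptotically minimax in their problem. In ours, the optimum is approached only when the number of messages is large compared with $\log n$.

**Techniques.** Our refinement of a protocol is modeled on density-restoring partitions [8] and on weak regularity [7]. Our protocol combines a noisy power method [10] with successive refinement [6] and channel simulation by rejection sampling [11].

### 1.2. Summary of Contributions

- **Exact cost of integration.** Recovery takes $(1+o(1))\,n\log_2n/(\theta-1)$ bits (Corollary 3.3). To our knowledge, no lower bound superlinear in $n$ was known for unrestricted protocols.
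- **Optimal overlap for each budget.** We determine the exponent of the best overlap with $bn\log_2 n$ bits and $m\log n$ messages (Theorems 3.1 and 3.2). Without a limit on messages, every $n$ bits multiply the squared overlap by $2^{\theta-1}$, to leading exponential order.
- **An optimal protocol.** It modifies Wold's iteration by a spectral filter and by carrying quantization errors forward (Section 3.3).
- **Consequences for PLS.** The lower bound also applies to loadings, and hence to any method that computes the PLS direction (Section 4).

**Outline of the paper.** Section 2 gives the model. Section 3 states the main results, Section 4 applies them to PLS, and Section 5 discusses their scope. The two main proofs are in the appendices.

## 2. Model for Data Integration

### 2.1. General Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The law $\mathcal N(0,\Sigma)$ is $\gamma_\Sigma$, and $\gamma$ is the standard Gaussian measure in any dimension. Logarithms are natural unless a base is shown. The positive constants $c,C$ do not depend on $n$ and may change from line to line. A tilde marks the counterpart for $Y$ of an object defined for $X$.

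### 2.2. Signal-Plus-Noise Model

We use the model of [14] with one joint component and random factors:
$$X=t_Xw_X^\top+M_X+Z_X,\qquad Y=t_Yw_Y^\top+M_Y+Z_Y. \tag{2.1}$$

- The pair of scores $(t_X,t_Y)$ is uniform among unit vectors of $\mathbb R^n$ with $\langle t_X,t_Y\rangle=\rho\in(0,1]$.
- The loadings are $w_X\sim\mathcal N(0,\lambda_XI_p)$ and $w_Y\sim\mathcal N(0,\lambda_YI_q)$.
- The individual components $M_X,M_Y$ have bounded rank and norm $O(\sqrt n)$. Their laws are invariant under left multiplication by orthogonal matrices. They may be zero.
- The noise matrices $Z_X,Z_Y$ have independent $\mathcal N(0,1)$ entries.

The pair of scores and the six other objects are mutually independent. Define
$$\chi=\frac{\lambda_X^2}{\beta_p-\lambda_X^2},\qquad \tilde\chi=\frac{\lambda_Y^2}{\beta_q-\lambda_Y^2},\qquad \theta=\rho^2\sqrt{\chi\tilde\chi}. \tag{2.2}$$

**Assumption 2.1.** $0<\lambda_X<\sqrt{\beta_p}$, $\;0<\lambda_Y<\sqrt{\beta_q}$ and $\theta>1$.

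The first two conditions say that PCA misses the joint component in both matrices. The condition $\theta>1$ is the threshold for recovery from the full data, proved in [5] for $p=q$ and Gaussian scores. Assumptions 1.1 and 2.1 are in force throughout.

### 2.3. Protocols

One site holds $X$ and the other holds $Y$. They know the parameters and share unlimited randomness independent of the model. The bits sent so far determine who speaks next. Each bit is an arbitrary measurable function of the speaker's matrix, the earlier bits and the randomness. A *message* is a maximal run of bits from one site.

At the end, a site designated by the transcript outputs a unit vector $\hat t$, which may depend on its whole matrix. The squared overlap is
$$\mathsf O=\langle\hat t,t_X\rangle^2+\langle\hat t,t_Y\rangle^2 .$$

**Definition 2.2.** For $b>0$ and $m\in(0,\infty]$, a *$(b,m)$-protocol* is a sequence of protocols, indexed by $n$, using at most $bn\log_2n$ bits and at most $m\log n$ messages.

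## 3. Analysis of Communication in the High-Dimensional Regime

### 3.1. Optimal overlap

The function
$$\psi_\theta(s)=\log\frac{\theta-e^{-s}}{\theta-e^{s}}$$
is an increasing bijection from $[0,\log\theta)$ to $[0,\infty)$, with $\psi_\theta'(0)=2/(\theta-1)$. Define
$$\kappa(b,m)=m\,\psi_\theta^{-1}(2b/m),\qquad \kappa(b,\infty)=(\theta-1)\,b. \tag{3.1}$$

**Theorem 3.1 (Limit on all protocols).** For every $(b,m)$-protocol and every $\varepsilon>0$,
$$\mathbb P\big(\mathsf O\le n^{\kappa(b,m)-1+\varepsilon}\big)\to1 .$$

**Theorem 3.2 (Attainment).**

1. If $\kappa(b,m)\le1$, then for every $\varepsilon>0$ some $(b,m)$-protocol satisfies $\mathbb P(\mathsf O\ge n^{\kappa(b,m)-1-\varepsilon})\to1$.
2. If $\kappa(b,m)>1$, then some $(b,m)$-protocol satisfies $\mathbb P(\mathsf O\ge c)\to1$ for a constant $c>0$.

*Proof.* Theorem 3.1 is proved in Appendix A. We refine the protocol so that its information about the scores is carried by a public subspace of dimension $O(\log n)$. We then bound the growth of the scores' projection on that subspace, and charge each increase to the number of bits. Theorem 3.2 is proved in Appendix B. ∎

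### 3.2. Cost of recovery

Solving $\kappa(b,m)=1$ gives the threshold.

**Corollary 3.3 (Exact communication cost).** Let
$$b_*(m)=\begin{cases}\infty,& m\le 1/\log\theta,\\[2pt] \dfrac m2\,\log\dfrac{\theta-e^{-1/m}}{\theta-e^{1/m}},& 1/\log\theta<m<\infty,\\[6pt] \dfrac1{\theta-1},& m=\infty.\end{cases}$$
If $b<b_*(m)$, then $\mathsf O\to0$ in probability for every $(b,m)$-protocol. If $b>b_*(m)$, some $(b,m)$-protocol keeps $\mathsf O$ above a positive constant with probability tending to one.

**Remark 3.4 (On the formula).** Let $e_j$ be $n$ times the squared overlap conveyed so far by the speaker of message $j$, suitably normalized. With unlimited precision the speaker could raise it from $e_{j-2}$ to $\theta e_{j-1}$. A message of $r$ nats per coordinate conveys a fraction $1-e^{-2r}$ of the difference:
$$e_j=e_{j-2}+(1-e^{-2r})(\theta e_{j-1}-e_{j-2}). \tag{3.2}$$
The solution grows like $\ell^j$, where $\psi_\theta(\log\ell)=2r$. Theorem 3.1 says that no protocol beats this recursion.

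### 3.3. An optimal protocol

Put $G=XX^\top/p$ and $\tilde G=YY^\top/q$. The sites form $A=f(G)$ and $\tilde A=\tilde f(\tilde G)$. The filters, specified in Appendix B.1, approximate centered resolvents and have a combined gain $\theta_f$ close to $\theta$.

Fix a rate $r>0$. Let $\mathsf c=e^{-r}$ and $\mathsf s=\sqrt{1-\mathsf c^2}$, and let $\ell>1$ solve $\ell^2=\mathsf c^2+\mathsf s^2\theta_f\ell$. Write $A_j=A$ for odd $j$ and $A_j=\tilde A$ for even $j$. With independent standard Gaussian vectors $\zeta_{-1},\zeta_0$ and $(\xi_j)_{j\ge-1}$, define
$$z_j=\mathsf s\zeta_j+\mathsf c\xi_j,\qquad z_j'=\mathsf c\zeta_j-\mathsf s\xi_j,\qquad \zeta_j=\frac{\mathsf c}{\ell}\,z'_{j-2}+\mathsf s\sqrt{\frac{\theta_f}{\ell}}\,A_jz_{j-1}, \tag{3.3}$$
where the last relation is for $j\ge1$.

At step $j$ the speaker computes $\zeta_j$ and conveys its noisy version $z_j$, at a cost of about $nr$ nats. It keeps the unsent part $z_j'$ for its next turn. When $|\zeta_j|$ exceeds a large multiple of $\sqrt n$, or at the last allowed step, it outputs $\zeta_j/|\zeta_j|$.

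## 4. PLS versus Optimal Protocols

The results of [14] concern loadings. The same limit applies to them.

**Proposition 4.1 (Loadings).** Let $\hat w$ be a unit vector computed by site $X$ after a $(b,m)$-protocol with $b<b_*(m)$. Then $\langle\hat w,w_X\rangle/|w_X|\to0$ in probability.

*Proof.* Condition on the data, the scores and the individual components. Then $w_X$ is Gaussian with mean $\frac{\lambda_X}{1+\lambda_X}(X-M_X)^\top t_X$ and covariance $\frac{\lambda_X}{1+\lambda_X}I$. Since $|M_X^\top t_X|=O_{\mathbb P}(1)$,
$$\langle\hat w,w_X\rangle=\tfrac{\lambda_X}{1+\lambda_X}\langle X\hat w,t_X\rangle+O_{\mathbb P}(1).$$
Apply Theorem 3.1 to $\hat t=X\hat w/|X\hat w|$, and use $\|X\|=O_{\mathbb P}(\sqrt n)$. ∎

Now take $\rho=1$ and $M_X=M_Y=0$. Let $\tau$ be the largest root of $\lambda^3-(\beta_p\beta_q+\beta_p+\beta_q)\lambda-2\beta_p\beta_q$. By [14, Section 3.4], if $\lambda_X+\lambda_Y+\lambda_X\lambda_Y>\tau$, the leading left singular vector of $X^\top Y$ has a positive limiting squared overlap with $w_X/|w_X|$. Proposition 4.1 therefore gives the following.

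**Corollary 4.2 (Cost of computing PLS).** In this setting, any protocol that gives site $X$ the leading PLS direction, up to sign and $o_{\mathbb P}(1)$ error, uses at least $(1-o(1))\,n\log_2n/(\theta-1)$ bits.

For example, take $\beta_p=\beta_q=4$ and $\lambda_X=\lambda_Y=\sqrt3$. PCA fails, PLS succeeds, and $\theta=3$. Recovery costs $\frac12 n\log_2n$ bits to leading order. With only $\log_2 n$ messages it costs about $0.661\,n\log_2n$ bits.

By contrast, if $\lambda_X>\sqrt{\beta_p}$, site $X$ finds a correlated score by PCA and can share it in $O(n)$ bits. The logarithmic factor belongs to the region where integration is necessary.

## 5. Discussion and Concluding Remarks

The ratio $\theta$ decides whether a joint component can be recovered from the full data. We have shown that it also fixes the communication cost of recovering it. The constant $1/(\theta-1)$ diverges at the two-view threshold and vanishes at the PCA threshold. Individual components of bounded rank do not change it.

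The results concern one joint component, Gaussian noise and known parameters. The optimal protocol uses exponentially large random codebooks. Above the threshold we prove that the overlap is positive, but we do not optimize its value. The cost of testing for a joint component and the case of more than two sites are not addressed here.

## Appendix A. Proof of Theorem 3.1

We use parameters $\theta'>\theta$, $\eta$, $r_0$ and $\delta$, chosen in that order. Each of the last three is sufficiently small given the earlier ones. Constants $c,C$ may depend on the model, $b$ and $\theta'$, but not on $\eta,r_0,\delta$. Constants in $O(\cdot)$ may depend on all the parameters. An event is *negligible* if its probability is smaller than every power of $n$. Put $L_-=\lceil\log^2n\rceil$ and $L_+=\lfloor n/\log n\rfloor$.

### A.1. Preliminary tools

An *orbit law* $\pi$ is the law of $UDU^\top$, with $U$ Haar on $SO(n)$ and $D$ symmetric of bounded norm. By concentration on $SO(n)$ [16, Theorem 5.17], every function $f$ that is 1-Lipschitz for the Frobenius distance satisfies
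$$\pi\Big(f>\int f\,d\pi+s\Big)\le e^{-cns^2}. \tag{A.1}$$
In particular, if $\pi(\mathcal K)\ge e^{-nK}$ with $K\ge1$, then
$$\pi\big(\operatorname{dist}(\cdot,\mathcal K)>C\sqrt K+s\big)\le e^{-cns^2}. \tag{A.2}$$

**Lemma A.1.** Let $\pi$ be an orbit law and $\nu=\int\gamma_R\,\pi(dR)$. Let $R',\Sigma$ be random symmetric matrices with spectra in $[c,C]$ and $\|\Sigma-R'\|_F^2=O(\log n)$. Suppose that the law of $R'$ has density at most $e^{O(n\log n)}$ with respect to $\pi$. Then there is $\vartheta\in(0,1)$, depending only on $c,C$, such that for every Borel set $T$,
$$\mathbb E\,\gamma_\Sigma(T)\le n^{O(1)}\nu(T)^\vartheta .$$

*Proof.* Let $\Sigma'$ have spectrum in $[c,C]$, and let $s_i$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. For small fixed $a>0$,
$$\int\Big(\frac{d\gamma_\Sigma}{d\gamma_{\Sigma'}}\Big)^{1+a}d\gamma_{\Sigma'}=\prod_i s_i^{-a/2}(1+a-as_i)^{-1/2}\le e^{C\|\Sigma-\Sigma'\|_F^2}.$$
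Hölder's inequality gives $\gamma_\Sigma(T)\le e^{C\|\Sigma-\Sigma'\|_F^2}\gamma_{\Sigma'}(T)^\vartheta$, with $\vartheta=a/(1+a)$.

The subset $\mathcal K$ of the orbit where $\gamma_R(T)\le2\nu(T)$ has measure at least $1/2$. Take for $\Sigma'$ the point of $\mathcal K$ nearest to $R'$, at distance $d$. By (A.2) and the density bound, $\mathbb Ee^{cnd^2}\le e^{O(n\log n)}$ for small $c$. Jensen's inequality then gives $\mathbb Ee^{Cd^2}\le n^{O(1)}$. ∎

### A.2. Reduction to a product measure

We may assume $M_X=M_Y=0$, since the sites can add these matrices themselves.

We may also make the output public. Let the outputting site round each coordinate of $\sqrt n\,\hat t$ to a neighboring integer, independently and without bias. The result has norm at most $2\sqrt n$, so it can be sent in $O(n)$ bits. Rounding changes its inner products with $t_X,t_Y$ by $O_{\mathbb P}(1)$. Let $\hat v$ be the normalized rounded vector. We now fix all the randomness of the protocol and pad it to a fixed length $B=bn\log_2n+O(n)$.

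**The posterior given one matrix.** Write $\lambda=\lambda_X$ and $\beta=\beta_p$. Let $\mu$ be the Marčenko–Pastur limit of the spectrum of $G$. For $k>\sqrt\beta$, its Stieltjes transform satisfies
$$\int\frac{d\mu(s)}{z(k)-s}=\frac1{k+\beta},\qquad z(k)=\frac{(k+1)(k+\beta)}{k}>(1+\sqrt\beta)^2 .$$
Take $k=\beta/\lambda$ and $h(s)=(k+\beta)/(z(k)-s)$. This identity and its derivative give
$$\int h\,d\mu=1,\qquad\int(h-1)^2d\mu=\chi. \tag{A.3}$$

Define the positive definite matrix
$$R=\Big(z_nI-\frac{\lambda p}{(1+\lambda)n}\,G\Big)^{-1},$$
with $z_n$ chosen so that $\operatorname{tr}R=n$. Since $\lambda<\sqrt\beta$, we have $\|G\|\to(1+\sqrt\beta)^2$ by [2]. Hence $\|R-h(G)\|\to0$.

The spectra of $G$ and $\tilde G$ are independent of the scores, and we condition on them. We may assume that $R$ has spectrum in $[c,C]$ and that $\chi_n:=n^{-1}\operatorname{tr}(R-I)^2\to\chi$, and likewise for $\tilde R$. Let $\mathbb P_0$ be the product of the conditional laws of $X$ and $Y$. Under $\mathbb P_0$, the matrices $R,\tilde R$ are independent and have orbit laws.

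Put $\Lambda_R=d\gamma_R/d\gamma$. Given $t_X$, the columns of $X$ are independent with law $\mathcal N(0,I+\lambda t_Xt_X^\top)$. So the density of $t_X$ given $X$, relative to the uniform law, is proportional to $\Lambda_R(\sqrt n\,t)$. The normalizing constant is $f_R(n)/f_I(n)$, where $f_R$ is the density of $|x|^2$ under $\gamma_R$. It is bounded below, by the local central limit theorem.

We also have $f_R\le C$ everywhere. The explicit formula for $f_I$ then shows that the rotation-invariant measure $\nu=\mathbb E_0\gamma_R$ satisfies
$$\frac{d\nu}{d\gamma}(x)\le n^C\exp\frac{(|x|^2-n)^2}{n}\qquad\text{for }\big||x|^2-n\big|\le n/2. \tag{A.4}$$

**Gaussian scores.** Write $t_Y=\rho t_X+\sqrt{1-\rho^2}\,t_\perp$, with $(t_X,t_\perp)$ a uniform orthonormal pair. The set $\mathcal S=\{\omega\in\mathbb R^{n\times2}:\|\omega^\top\omega-nI\|\le1\}$ has $\gamma(\mathcal S)\ge n^{-2}$, again by the local limit theorem.

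Multiply $(t_X,t_\perp)$ on the right by the square root of an independent $2\times2$ Wishart matrix with $n$ degrees of freedom, conditioned to lie within $1$ of $nI$. The result $\omega=(\omega_1,\omega_2)$ has law $\gamma(\cdot\mid\mathcal S)$. Put
$$x=\omega_1,\qquad y=\rho\omega_1+\sqrt{1-\rho^2}\,\omega_2 .$$
These vectors are within $n^{-1/2}$ of $\sqrt n\,t_X$ and $\sqrt n\,t_Y$. Therefore $n\mathsf O\le C|\omega^\top\hat v|^2+O_{\mathbb P}(1)$, and
$$\mathbb P(dX,dY,d\omega)\le n^C\,1_{\mathcal S}(\omega)\,\Lambda_R(x)\Lambda_{\tilde R}(y)\,\mathbb P_0(dX,dY)\,\gamma(d\omega). \tag{A.5}$$

For a rectangle $\mathcal A\times\tilde{\mathcal A}$ of inputs, put $a(x)=\mathbb E_0[\Lambda_R(x)\mid\mathcal A]$ and define $\tilde a(y)$ likewise. For any partition of the inputs into rectangles, integrating (A.5) gives three rules.

- **(R1)** $\mathbb P(\mathcal E)\le e^{Cn}\mathbb P_0(\mathcal E)$ if $\mathcal E$ is determined by $(X,Y)$.
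- **(R2)** $\mathbb P(\mathcal A\times\tilde{\mathcal A},d\omega)\le n^C\,\mathbb P_0(\mathcal A\times\tilde{\mathcal A})\,a(x)\tilde a(y)1_{\mathcal S}(\omega)\,\gamma(d\omega)$.
- **(R3)** $\mathbb P(\mathcal E,\ \tilde a(y)\le e^L)\le n^Ce^L\,\mathbb P_0(\mathcal E)$ if $\mathcal E$ is determined by $X$ and the rectangle. The same holds with the sites exchanged.

### A.3. Gaussian approximation of the likelihood

Let $F_1=R-I$ and $F_2=F_1^2-\chi_nI$. Both have trace zero. Call a set $\mathcal A$ *regular*, with symmetric centers $S_1,S_2$, if for all unit $v$, both signs and $l=1,2$,
$$\mathbb P_0\big(\pm v^\top(F_l-S_l)v>\delta\mid\mathcal A\big)\le e^{-\delta^3n}.$$
The centers then have bounded norm, $\|\mathbb E_0[F_l\mid\mathcal A]-S_l\|\le2\delta$, and $\bar R=I+S_1$ has spectrum in $[c,C]$. Define
$$a^\circ(x)=\exp\big(\tfrac12x^\top(I-\bar R^{-1})x\big).$$

**Lemma A.2.** Fix $\varepsilon>0$, and let $\delta$ be small enough. Let $\mathcal A$ be regular with $\mathbb P_0(\mathcal A)\ge e^{-O(n\log n)}$. Let $P$ be an orthogonal projector of rank $O(\log n)$ with $S_1=PS_1P$. Then, for large $n$ and $L_-\le L\le L_+$, the set
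$$T=\big\{x:\ \big||x|^2-n\big|\le1,\ \ |Px|^2\le L,\ \ a(x)\ge e^{\varepsilon L}a^\circ(x)\big\}$$
has $\gamma(T)\le e^{-L}$.

*Proof.* Assume $\gamma(T)>0$.

*Step 1: coupling.* Let $\pi$ be the law of $R$, and $\pi_{\mathcal A}$ its law given $\mathcal A$. If $\pi_{\mathcal A}(\mathcal K)>e^{-n}$, then by (A.2) a neighborhood $\mathcal K^+$ of radius $O(\sqrt{\log n})$ has $\pi(\mathcal K^+)\ge1-e^{-n}$. So $\pi_{\mathcal A}(\mathcal K)\le\pi(\mathcal K^+)+e^{-n}$ for every closed $\mathcal K$. By Strassen's theorem [21], there is a coupling $R\sim\pi_{\mathcal A}$, $R'\sim\pi$ with $\|R-R'\|_F^2=O(\log n)$ on an event $\mathcal C$ of probability at least $1-e^{-n}$.

Put $R_0=\bar R^{1/2}R'\bar R^{1/2}$, $\Delta=R-R_0$ and $R_s=R_0+s\Delta$ for $s\in[0,1]$. On $\mathcal C$ we have $\|\Delta\|_F^2=O(\log n)$. Regularity and (A.1) give, for each fixed unit $v$,
$$\Pr(|v^\top\Delta v|>2\delta)\le4e^{-\delta^3n}. \tag{A.6}$$

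*Step 2: interpolation.* Choose a constant $\sigma>0$ with $R_s\succeq2\sigma^2I$. For a standard Gaussian vector $Z$, let
$$H(x)=\Pr(x+\sigma Z\in T),\qquad D(x)=-\log H(x),\qquad\Gamma(x)=\mathbb E[ZZ^\top-I\mid x+\sigma Z\in T].$$
Then $\nabla^2H=\sigma^{-2}H\Gamma$. Given the coupling, let $x_s\sim\mathcal N(0,R_s-\sigma^2I)$. The function $\phi(s)=\mathbb E[1_{\mathcal C}\gamma_{R_s}(T)]=\mathbb E[1_{\mathcal C}H(x_s)]$ satisfies
$$\phi'(s)=\frac1{2\sigma^2}\,\mathbb E\big[1_{\mathcal C}H(x_s)\langle\Delta,\Gamma(x_s)\rangle\big].$$

Let $g_i(x),v_i(x)$ be measurably chosen eigenvalues and unit eigenvectors of $\Gamma(x)$. The conditional law of $Z$ has relative entropy $D(x)$ with respect to $\gamma$. Gaussians maximize entropy for given second moments, so
$$D\ge\tfrac12\sum_i\big(g_i-\log(1+g_i)\big)\ge\tfrac18\sum_i\min(g_i^2,|g_i|).$$
Separating the eigenvalues larger than $1$ from the others gives
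$$|\langle\Delta,\Gamma\rangle|\le C\|\Delta\|_F\sqrt D+CD\max_i|v_i^\top\Delta v_i|. \tag{A.7}$$

*Step 3: the maximum in (A.7) is small.* We claim that, for some $c_\delta>0$,
$$\Pr\Big(\mathcal C,\ \max_i|v_i(x_s)^\top\Delta v_i(x_s)|>4\delta\Big)\le e^{-c_\delta n}. \tag{A.8}$$
On $\mathcal C$, only $O(\log n)$ eigenvalues of $\Delta$ exceed $\delta/2$ in modulus. So $\Delta$ is within $\delta$, in operator norm, of a matrix $\Delta'$ from a fixed set of size $e^{O(n\log n)}$. For $K$ in this set, let
$$p_K=\Pr(\mathcal C,\Delta'=K),\qquad T_K=\Big\{x:\max_i|v_i(x)^\top Kv_i(x)|>3\delta\Big\}.$$
Discarding values of total probability at most $e^{-n}$, we may assume $p_K\ge e^{-O(n\log n)}$.

Apply Lemma A.1 to $R'-\sigma^2I$ and $R_s-\sigma^2I$, conditionally on $\mathcal C\cap\{\Delta'=K\}$. With $\nu'=\mathbb E\gamma_{R'-\sigma^2I}$, the probability in (A.8) is at most
$$e^{-n}+n^{O(1)}\sum_Kp_K\,\nu'(T_K)^\vartheta\le e^{-n}+n^{O(1)}\Big(\int\Pr(\mathcal C,\ x\in T_{\Delta'})\,\nu'(dx)\Big)^\vartheta .$$
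In the last integral $x$ is fixed, so (A.6) bounds the integrand by $4ne^{-\delta^3n}$. This proves (A.8).

*Step 4: conclusion.* Choose $C_1$ so that $a^\circ\ge e^{-(C_1-1)L}$ on $T$, and put $L'=C_1L=o(n)$. We have
$$\|\Delta\|_F\sqrt D\le\delta D+O(\log n)\ \text{ on }\mathcal C,\qquad HD\le1,\qquad HD\le L'H+e^{-L'}.$$
With (A.7) and (A.8), these give $\phi'\le(C\delta L'+O(\log n))\phi+Ce^{-L'}$. Hence
$$\phi(1)\le n^{O(1)}e^{C\delta L'}\big(\phi(0)+e^{-L'}\big).$$

Let $\mathcal I=\int_Ta^\circ d\gamma$. By the definition of $T$, $\phi(1)\ge e^{\varepsilon L}\mathcal I-e^{-n}$. On $T$ we have $\big||\bar R^{-1/2}x|^2-n\big|\le CL$. A change of variables and (A.4) therefore give $\phi(0)\le n^{O(1)}e^{CL^2/n}\mathcal I$.

Both $\log n$ and $L^2/n$ are $o(L)$. For small $\delta$ we obtain $e^{\varepsilon L}\mathcal I\le e^{\varepsilon L/2}(\mathcal I+e^{-L'})$. Thus $\mathcal I\le e^{-L'}$, and $\gamma(T)\le e^{-L}$. ∎

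### A.4. Regularization of the protocol

We refine the protocol tree so that its rectangles are regular. Each node carries a rectangle, four centers $S_l,\tilde S_l$, and a subspace $V$ containing their ranges. At the root the centers and $V$ are zero, and regularity follows from (A.1).

After each original bit, the speaker, say site $X$, proceeds as follows.

1. Start with the current set $\mathcal A$. While the remaining set has measure at least $e^{-n^3}$ and is not regular, choose a violating triple $(v,l,\pm)$ and remove the piece $\{\pm v^\top(F_l-S_l)v>\delta\}$ from it. Each removal takes a fraction at least $e^{-\delta^3n}$, so there are at most $e^{2\delta^3n}$ pieces.
2. Announce which piece contains $X$, or that $X$ lies in the remainder. Replace $\mathcal A$ by that set.
3. If it is a piece, replace $S_l$ by $S_l\pm\delta vv^\top$, add $v$ to $V$, and return to step 1. Call this an *update*. If it is the remainder, pass to the next original bit.

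Abort when the total number of updates reaches $N_0=\lceil C_2\delta^{-2}\log n\rceil$. A node is specified by the original bits and by the times and outcomes of the updates. The number of nodes is therefore at most
$$\exp\big((b+C\delta)\,n\log n\big). \tag{A.9}$$
Call a node *light* if its $\mathbb P_0$-measure is below $e^{-(b+1)n\log n}$. By (A.9) and (R1), visiting a light node is negligible.

Suppose that site $X$ has made $N\ge1$ updates. Each one increases $\sum_l(2\langle F_l,S_l\rangle-\|S_l\|_F^2)$ by at least $\delta^2$ on the retained piece. With $\varsigma^2=\sum_l\|S_l\|_F^2$, we thus have on $\mathcal A$
$$\sum_l\langle F_l,S_l\rangle\ge\tfrac12(N\delta^2+\varsigma^2)\ge\delta\sqrt N\,\varsigma .$$
The left side is a centered, $C\varsigma$-Lipschitz function of $R$. By (A.1), $\mathbb P_0(\mathcal A)\le e^{-c\delta^2nN}$. The same holds for site $Y$. For $C_2$ large, every aborted node is therefore light.

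From now on we discard light nodes. At each *time* $i\in\{0,\dots,B\}$, meaning after bit $i$ and its regularization, both sets are then regular and $\dim V=O(\log n)$.

### A.5. Properties of a typical transcript

Let $P(i)$ be the projector on $V$ at time $i$, and let $E(i)=\|P(i)\omega\|_F^2$. Take $\varepsilon=\eta/100$ in Lemma A.2. Using the rectangle at time $i$, define
$$\Psi(i)=\max\Big\{E(i),\ \frac1\varepsilon\log\frac{a(x)}{a^\circ(x)},\ \frac1\varepsilon\log\frac{\tilde a(y)}{\tilde a^\circ(y)}\Big\}.$$
For a projector $P$, with inverses taken on its range, define
$$\Omega(P)=\|P\omega\|_F^2+\big\langle Px,((PRP)^{-1}-I)Px\big\rangle+\big\langle Py,((P\tilde RP)^{-1}-I)Py\big\rangle .$$
Let $i_*$ be the first time at which $\Psi(i)>n/\log^2n$, or $B$ if there is no such time.

**Lemma A.3.** Outside a negligible event, the following hold for all $i'\le i\le i_*$ and $l,l'\in\{1,2\}$.

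- **(G1)** $\|P(i)(F_l-S_l(i))P(i)\|\le2\delta$, and likewise for site $Y$.
- **(G2)** $\|P(i')\,S_l(i)\,(I-P(i'))\,\tilde S_{l'}(i)\,P(i')\|\le C\delta$.
- **(G3)** $\Omega(P(i))\le\eta E(i)+L_-$.
- **(G4)** $|\omega^\top\hat v|^2\le C(E(i_*)+1)\log^2n$.

*Proof.* There are polynomially many times and integers $L\in[L_-,L_+]$, so we may treat each separately. Lemma A.2 and the $\chi^2$ tail bound give, at each node,
$$\gamma(\mathcal S\cap\{\Psi>L\})\le e^{-L/3}. \tag{A.10}$$
Since $I-\bar R^{-1}\preceq P(i)$, we also have $a(x),\tilde a(y)\le e^{E/2+\varepsilon\Psi}\le e^\Psi$.

*The process $\Psi$ does not jump past $L_+$.* By (A.4), $\Psi(0)=O(\log n)$. Suppose that $\Psi(i-1)\le n/\log^2n$ and that site $X$ sends bit $i$. Then $\tilde a$ is unchanged, so $\tilde a(y)\le e^{n/\log^2n}$.

Apply Lemma A.1 and (A.4) to each section of $\mathcal S\cap\{\Psi(i)>L_+\}$ at fixed $\omega_2$. Jensen's inequality and (A.10) give
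$$\int_{\mathcal S\cap\{\Psi(i)>L_+\}}a(x)\,d\gamma\le n^{O(1)}e^{-\vartheta L_+/3}.$$
By (R2), the jump is negligible. The argument for site $Y$ is symmetric. We may therefore work on $\{\Psi(i)\le L_+\}$ for all $i\le i_*$.

*(G1).* Regularity and a $1/4$-net of the unit sphere of $V$ bound the $\mathbb P_0$-probability of failure by $n^{O(1)}e^{-\delta^3n}$. Apply (R3) with $L=L_+=o(n)$.

*(G2).* Write $P=P(i')$ and $W=PF_l(I-P)\tilde F_{l'}P$. Under $\mathbb P_0$, given the node at time $i'$, the inputs are independent. For unit $v,v'$ in the range of $P$, the vector $(I-P)F_lv$ is bounded, independent of $Y$, and orthogonal to the range of $\tilde S_{l'}(i')$. Polarization and regularity at site $Y$ give $|v^\top Wv'|\le C\delta$ outside probability $4e^{-\delta^3n}$. By a net, $\|W\|\le C\delta$ outside probability $n^{O(1)}e^{-\delta^3n}$.

The inputs are also independent given the node at time $i$. So the conditional mean of $W$ at that node is within $C\delta$ of the matrix in (G2). As $W$ is bounded, Markov's inequality shows that the nodes violating (G2) have exponentially small total measure. Apply (R3).

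*(G3).* By (R2) and (A.10), the event $\{L<\Psi\le L+1,\ E\le L/10\}$ has probability at most $n^Ce^{L/10+2\varepsilon(L+1)-L/3}$, which is negligible. Hence
$$\Psi\le\max(L_-,\,10E+1). \tag{A.11}$$
Put $\bar\Omega=E-2\log(a^\circ\tilde a^\circ)$. On $\{\Psi\le L,\ \bar\Omega\ge8\varepsilon L\}$ we have $a\tilde a\le e^{(1/2-\varepsilon)E-\varepsilon L}$. The $\gamma$-integral of this bound is $(2\varepsilon)^{-\dim V}e^{-\varepsilon L}$. By (R2) the event is negligible, so $\bar\Omega\le8\varepsilon(10E+L_-+2)$. Finally, (G1) gives $|\Omega(P(i))-\bar\Omega|\le C\delta E$.

*(G4).* If $\Psi(i_*)>n/\log^2n$, use (A.11) and $|\omega^\top\hat v|^2\le n+1$. Otherwise $i_*=B$, and $\hat v$ is determined by the node. By (R2), the event $\{\Psi(B)\le L,\ |\omega^\top\hat v|^2>6L\}$ has probability at most $n^Ce^{2L-3L}$. Conclude with (A.11). ∎

### A.6. A deterministic recursion

Let $Q_1,\dots,Q_J$ be mutually orthogonal projectors, with $J$ even. We call them a *flag*. Odd steps belong to site $X$ and even steps to site $Y$. Put $P_j=Q_1+\dots+Q_j$, with $P_j=0$ for $j\le0$, and $E_j=\|P_j\omega\|_F^2$.

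For odd $j$, let $\Pi_j$ project on the range of $(I-P_{j-1})F_1P_{j-1}$. For even $j$, use $\tilde F_1$ instead. Define the *rate* $r_j$ by
$$e^{-2r_j}=1-\|Q_j\Pi_j\|^2 .$$
The rates used below are almost surely finite. Put $r_j'=r_j+r_0$, and define
$$e_{-1}=e_0=1,\qquad e_j=e^{-2r_j'}e_{j-2}+(1-e^{-2r_j'})\,\theta'e_{j-1}. \tag{A.12}$$

**Lemma A.4.** Let $\eta$ be small given $\theta'$, and $\delta_1$ small given $\eta$ and $r_0$. Assume the following.

- **(H1)** For even $j$ and $l=1,2$, $\|Q_jF_lP_{j-2}\|\le\delta_1$ and $\|Q_jF_lP_j\|\le\eta$. For odd $j$, the same bounds hold for $\tilde F_l$.
- **(H2)** For even $j$, $\Omega(P_j)\le\eta E_j+L_-$.

Then $E_J\le\eta^{-1}L_-\,e_J$ for large $n$.

*Proof.* By induction, $e_{j-2}\le e_j<\theta'e_{j-1}$. So consecutive terms have ratio in $(1/\theta',\theta')$.

Put $c_0=(1-e^{-2r_0})(\theta'-1)$. If $e_{j-2}\le e_{j-1}$, then $e_j\ge(1+c_0)e_{j-2}$. Otherwise $e_{j-1}\le e_j$, and then $e_{j+1}\ge(1+c_0)e_{j-1}$. In both cases $e_je_{j+1}\ge(1+c_0)e_{j-2}e_{j-1}$. Hence $\sum_{i\le j}\sqrt{e_i}\le K\sqrt{e_j}$ for some $K=K(r_0,\theta')\geq 1$. We require $\delta_1K^2\le\eta$.

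Let $Z=\max_jE_j/e_j$, and suppose for contradiction that $Z>L_-/\eta$. At step $j$, write $\approx$ for equality of vectors up to an error of norm $C\sqrt{\eta Ze_j}$. Define
$$x_j^{\rm out}=\sum_{i\le j,\ i\text{ odd}}Q_ix,\qquad x_j^{\rm in}=\sum_{i\le j,\ i\text{ even}}Q_ix,\qquad\alpha_j=\sum_{i\le j,\ i\text{ odd}}Q_iF_1x_{i-1}^{\rm in}.$$
Define $y_j^{\rm out},y_j^{\rm in},\tilde\alpha_j$ in the same way, with the parities exchanged.

*Consequences of (H1).* First,
$$|\langle x_j^{\rm in},F_lx_j^{\rm in}\rangle|\le\eta E_j+2\delta_1\sum_{i\le j}E_i\le3\eta Ze_j. \tag{A.13}$$
Next,
$$P_jF_1x_j^{\rm in}=\sum_{i\le j}Q_iF_1x_{i-1}^{\rm in}+\sum_{i\le j,\ i\text{ even}}P_iF_1Q_ix .$$
In the last sum write $P_i=P_{i-2}+(Q_{i-1}+Q_i)$. The first parts contribute at most $\delta_1\sum_{i\le j}\sqrt{E_i}$. The second parts are mutually orthogonal and contribute at most $\eta\sqrt{E_j}$. Thus
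$$\sum_{i\le j,\ i\text{ odd}}Q_iF_1x_j^{\rm in}\approx\alpha_j. \tag{A.14}$$

*Consequences of (H2).* Let $|v|_*^2=\langle v,(P_jRP_j)^{-1}v\rangle$. Expanding $|P_jx-P_jRx_j^{\rm in}|_*^2$ gives the identity
$$|P_jx|_*^2-|P_jx|^2=|x_j^{\rm out}-P_jF_1x_j^{\rm in}|_*^2-|x_j^{\rm out}|^2-\langle x_j^{\rm in},F_1x_j^{\rm in}\rangle .$$
For any projector $Q$ we also have $\|Q\omega\|_F^2-|Qx|^2=|Q\omega_2|^2\ge|Q(y-\rho x)|^2$. Both statements have counterparts for $y$.

Together they express $\Omega(P_j)$ as a sum of four nonnegative terms, up to the errors bounded in (A.13). For even $j$, (H2) bounds each term by $C\eta Ze_j$. With (A.14), this yields
$$x_j^{\rm out}\approx\alpha_j,\qquad y_j^{\rm in}\approx\rho\alpha_j,\qquad y_j^{\rm out}\approx\tilde\alpha_j,\qquad x_j^{\rm in}\approx\rho\tilde\alpha_j, \tag{A.15}$$
$$E_j\le|\alpha_j|^2+|\tilde\alpha_j|^2+C\sqrt\eta\,Ze_j. \tag{A.16}$$
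For odd $j$, (A.15) follows by applying $P_j$ to the relations at step $j+1$.

*The recursion.* For odd $j$, the definition of $r_j$ gives
$$|\alpha_j|^2-|\alpha_{j-2}|^2=|Q_jF_1x_{j-1}^{\rm in}|^2\le(1-e^{-2r_j'})\big(|F_1x_{j-1}^{\rm in}|^2-|P_{j-1}F_1x_{j-1}^{\rm in}|^2\big).$$
By (A.13) with $l=2$, (A.14) and (A.15), the last bracket is at most
$$\rho^2\chi_n|\tilde\alpha_{j-1}|^2-|\alpha_{j-2}|^2+C\sqrt\eta\,Ze_{j-1}.$$
Put $k_j=|\alpha_j|^2/\sqrt{\chi_n}$ for odd $j$ and $k_j=|\tilde\alpha_j|^2/\sqrt{\tilde\chi_n}$ for even $j$. With $\theta_n=\rho^2\sqrt{\chi_n\tilde\chi_n}\to\theta$, we obtain for every $j$
$$k_j\le e^{-2r_j'}k_{j-2}+(1-e^{-2r_j'})\big(\theta_nk_{j-1}+C\sqrt\eta\,Ze_{j-1}\big),\qquad k_{-1}=k_0=0.$$
Comparison with (A.12) gives, by induction, $k_j\le C\sqrt\eta\,Ze_j/(\theta'-\theta_n)$. Now (A.16), together with $E_j\le E_{j+1}$ for odd $j$, gives $Z\le C\sqrt\eta\,Z$. This is false for small $\eta$. ∎

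**Lemma A.5.** For every real $J'\ge J+1$,
$$J'\,\psi_{\theta'}\Big(\frac{\log e_J}{J'}\Big)\le2\sum_{j\le J}r_j'+\log\frac{\theta'}{\theta'-1}.$$

*Proof.* Put $s_j=\log(e_j/e_{j-1})$. Then $s_0=0$ and $s_{j-1}+s_j\ge0$, and (A.12) reads
$$2r_j'=\log(\theta'-e^{-s_{j-1}})-\log(\theta'-e^{s_j}).$$
If $s_J<0$, raise $e_J$ to $e_{J-1}$. Otherwise append $e_{J+1}=e_J$. Either change adds at most $\log\frac{\theta'}{\theta'-1}$ to $2\sum r_j'$, and makes the last $s_j$ zero. The modified sum equals $\sum_j\frac12\big(\psi_{\theta'}(s_{j-1})+\psi_{\theta'}(s_j)\big)$.

For $|s|<\log\theta'$,
$$\psi_{\theta'}(s)=\sum_{k\ge1}\frac{2\sinh ks}{k\,\theta'^k}.$$
Also, $\sinh u+\sinh v\ge2\sinh\frac{u+v}2$ whenever $u+v\ge0$. So the sum is at least $\sum_j\psi_{\theta'}\big(\frac{s_{j-1}+s_j}2\big)$. These arguments are nonnegative and add up to at least $\log e_J$. The result follows because $\psi_{\theta'}$ is convex and increasing on $[0,\log\theta')$ and vanishes at $0$. ∎

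### A.7. Construction of the flag

We build a flag that is determined by the node at time $i_*$, has $P_J=P(i_*)$, and satisfies (H1) and (H2).

**Case $m<\infty$.** Take one step for each message up to time $i_*$, adding empty steps at the ends to fix the parity. Let $Q_j$ be the increase of $P(i)$ during that message. Then $J\le m\log n+3$.

During a message the listener's centers do not change, so $Q_j$ annihilates them. Hence (G1) gives (H1), and (G3) gives (H2).

**Case $m=\infty$.** We cut $[0,i_*]$ into epochs. Starting from time $i$, let $i'$ be the first time at which some center differs from its value at time $i$ by more than $\eta/2$ in operator norm. Call $[i,i'-1]$ a *quiet* epoch and $[i'-1,i']$ a *jump*, then restart from $i'$. If there is no such $i'\le i_*$, then $[i,i_*]$ is a final quiet epoch.

Each epoch supplies one odd and one even step. So (H2) follows from (G3).

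A jump has a single speaker. We treat it as a message and leave the other step empty.

For a quiet epoch, let $P$ and $P+Q$ be the projectors at its two ends, and take the centers at its end. Then $\|QS_l\|,\|Q\tilde S_l\|\le\eta/2$. Form the block matrices
$$D=[\,QS_1P,\ QS_2P\,],\qquad\tilde D=[\,Q\tilde S_1P,\ Q\tilde S_2P\,].$$
By (G2), $\|D^\top\tilde D\|\le C\delta$. Let $Q_{\rm odd}$ project on the left singular vectors of $D$ with singular value above $\sqrt\delta$, and let $Q_{\rm even}=Q-Q_{\rm odd}$. Then
$$\|Q_{\rm even}D\|\le\sqrt\delta,\qquad\|Q_{\rm odd}\tilde D\|\le C\sqrt\delta .$$
With (G1), this gives (H1) for $\delta_1=C\sqrt\delta$.

It remains to count the jumps. Between successive restarts, (G1) shows that $P(i)FP(i)$ changes by at least $\eta/4$ in norm, for some $F\in\{F_1,F_2,\tilde F_1,\tilde F_2\}$. For a given $F$, these increments are orthogonal in the Frobenius inner product.

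For a fixed projector $P$ of rank $O(\log n)$, (A.1) gives $\mathbb E_0\|PFP\|_F=o(1)$, and then $\mathbb P_0(\|PFP\|_F^2>s)\le e^{-cns}$ for $s\ge1$. By (A.9) and (R1), $\|P(i_*)FP(i_*)\|_F^2\le C\log n$ outside a negligible event. Therefore
$$J\le C\eta^{-2}\log n, \tag{A.17}$$
with $C$ independent of $r_0$ and $\delta$.

### A.8. Cost of the flag and synthesis

Fix a deterministic flag with $O(\log n)$ steps and total rank $d=O(\log n)$, and work under $\mathbb P_0$. Conjugating $R$ and $\tilde R$ by a rotation that fixes the range of $P_{j-1}$ pointwise preserves their law. It also preserves $r_1,\dots,r_{j-1}$. So, given these rates and its own rank, $\Pi_j$ projects on a uniformly random subspace of $\ker P_{j-1}$.

Let $W$ be an orthonormal basis of that subspace. Then $e^{-2r_j}\ge\det(I-W^\top Q_jW)$. This determinant has Wilks' distribution [18, Section 10.5]: it is a product of at most $d$ independent $\mathrm{Beta}(u,v)$ variables with $u=n/2-O(d)$ and $v\le d/2$. Such a variable has moment of order $-k$ at most $(u/(u-k))^{\lceil v\rceil}$.

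Taking $k=(1-\delta)n/2$ and conditioning successively, we get
$$\mathbb E_0\exp\Big((1-\delta)\,n\sum_jr_j\Big)\le(2/\delta)^{Jd^2}=e^{o(n)}.$$
Apply Markov's inequality, take a union bound over the nodes using (A.9), and use (R1). Outside a negligible event, the flag of Section A.7 satisfies
$$\sum_jr_j\le(b+C\delta)\log n. \tag{A.18}$$

By (G4) and Lemma A.4, $|\omega^\top\hat v|^2=O(e_J\log^4n)$.

If $m<\infty$, Lemma A.5 with $J'=m\log n+4$ and (A.18) give
$$\frac{\log e_J}{\log n}\le m\,\psi_{\theta'}^{-1}\Big(\frac{2(b+C\delta)}m+2r_0\Big)+o(1).$$
If $m=\infty$, we use $\psi_{\theta'}(s)\ge2s/(\theta'-1)$ and (A.17) instead:
$$\frac{\log e_J}{\log n}\le(\theta'-1)\big(b+C\delta+C\eta^{-2}r_0\big)+o(1).$$
Choosing $\theta',\eta,r_0,\delta$ in that order makes either bound as close to $\kappa(b,m)$ as desired. This proves Theorem 3.1. ∎

## Appendix B. Proof of Theorem 3.2

All limits in this appendix are in probability. Since $\kappa(b,m)\to\kappa(b,\infty)$ as $m\to\infty$, we may assume $m<\infty$.

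### B.1. The filters

Let $\mu$ and $h$ be as in Section A.2. Choose a continuous $f$ that is constant on each side of the interval $[(1-\sqrt{\beta_p})^2,(1+\sqrt{\beta_p})^2]$, with $\int f\,d\mu=0$ and $\int f^2d\mu=1$. Such functions approximate $(h-1)/\sqrt\chi$ in $L^2(\mu)$. By (A.3), the gain $g=\int fh\,d\mu$ can thus be made arbitrarily close to $\sqrt\chi$. Choose $\tilde f$ likewise, so that
$$\theta_f=\rho^2g\tilde g\in(1,\theta]$$
is as close to $\theta$ as desired.

We claim that
$$t_X^\top At_X\to g. \tag{B.1}$$
Suppose first that $M_X=0$. By Section A.2, the law of $x$ given $X$ is at most $n^C\gamma_R$. Concentration of Gaussian quadratic forms gives $x^\top Ax/n-\operatorname{tr}(AR)/n\to0$, which is (B.1).

In general, let $\mathbf X$ and $\mathbf M$ be the symmetric dilations of $(X-M_X)/\sqrt p$ and $M_X/\sqrt p$, and let $\mathbf t=(t_X,0)$. For nonreal $z$, each block of $(z-\mathbf X)^{-1}\mathbf t$ is bounded, has a rotation-invariant law, and is independent of $M_X$. As $\mathbf M$ has bounded rank and norm, $|\mathbf M(z-\mathbf X)^{-1}\mathbf t|\to0$. By the resolvent identity, adding $\mathbf M$ does not change the limiting spectral measure of $\mathbf t$. This proves (B.1).

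### B.2. The isolated eigenvalue of $A\tilde A$

**Lemma B.1.** With probability tending to one, $A\tilde A$ has a simple real eigenvalue $\Theta\to\theta_f$, with right and left eigenvectors $u,w$ satisfying
$$\langle w,u\rangle=1,\qquad|u|,|w|\le C,\qquad\langle u,t_X\rangle\ge\tfrac12 .$$
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, with probability tending to one,
$$\|(A\tilde A)^k(I-uw^\top)\|\le C_\varepsilon(1+\varepsilon)^k\qquad\text{for all }k\ge0.$$

*Proof.* Let $P$ project on $\operatorname{span}(t_X,t_Y)$, and let $\Pi=I-P$. Put $K=A-g\,t_Xt_X^\top$ and $\tilde K=\tilde A-\tilde g\,t_Yt_Y^\top$. We first show that every fixed alternating word $W$ of length $l\ge1$ in $K,\tilde K$ satisfies
$$\|PWP\|\to0,\qquad\|W\|\le Cl^3+o(1). \tag{B.2}$$

*The first bound.* For $l=1$ it follows from (B.1), from $\operatorname{tr}A=o(n)$, and from the fact that $t_\perp$ is uniform in $t_X^\perp$ given $(X,t_X)$.

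For $l\ge2$, insert $I=P+\Pi$ between the letters. By induction it suffices to treat the term in which every insertion is $\Pi$. Given the scores, we may conjugate $\tilde K$ by an independent Haar orthogonal transformation $U$ of the range of $\Pi$. An entry of our term is then obtained from a bounded vector by applying $U$ and $U^\top$ alternately, with bounded matrices of trace $o(n)$ in between, and pairing the result with another bounded vector. These vectors and matrices are independent of $U$.

Reveal $U$ one application at a time. Applied to a vector asymptotically orthogonal to those on which it is already known, $U^{\pm1}$ returns a multiple of a fresh uniform direction $v$, up to $o(1)$. If $D$ is bounded with trace $o(n)$, then $Dv$ is asymptotically orthogonal to $v$ and to all earlier vectors. So the argument repeats, and the final inner product tends to zero.

*The second bound.* On the range of $\Pi$, the empirical spectrum of $\Pi A\Pi$ converges to the image of $\mu$ under $f$. Its eigenvalues lie in the interval $f(\mathbb R)$, which is the support of that image. The same holds for $\Pi\tilde A\Pi$.

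For two such independent, orthogonally invariant matrices, strong asymptotic freeness [4] says that the norm and normalized trace of each polynomial converge to those of the same polynomial in two free elements. Here both elements are centered and have variance one.

On the free product Hilbert space, each element is the sum of a creation part of norm $1$, a length-preserving part of norm at most $C$, and an annihilation part of norm $1$. In an alternating product only $2l+1$ terms survive: creations, then at most one length-preserving factor, then annihilations (see [19]). Such a product therefore has norm at most $Cl$.

Now insert $I=P+\Pi$ at all $l+1$ positions of $W$. Terms with two or more factors $P$ vanish asymptotically, by the argument for the first bound. Each of the other $l+2$ terms has norm at most $Cl^2+o(1)$. This proves (B.2).

*A high power is nearly of rank one.* Fix an odd $k$ and let $l=2k$. Write $(K_i,t_i,d_i)=(K,t_X,\rho g)$ for odd $i$ and $(\tilde K,t_Y,\rho\tilde g)$ for even $i$, so that $d_id_{i+1}=\theta_f$. Define
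$$u_0=\sum_{i=1}^l\frac{K_1\cdots K_{i-1}t_i}{d_1\cdots d_{i-1}},\qquad w_0=\frac1\rho\sum_{i=1}^l\frac{K_l\cdots K_{i+1}t_i}{d_{i+1}\cdots d_l}.$$
By (B.2) and $\theta_f>1$, these vectors have norm at most $C+o(1)$, with $C$ independent of $k$. Moreover $\langle w_0,u_0\rangle\to1$ and $\langle u_0,t_X\rangle\to1$.

Expand $(A\tilde A)^k$ into the $K_i$ and the rank-one parts. By (B.2), a term survives only if its rank-one factors, if any, occupy one block of consecutive positions $i,\dots,i'$. These are exactly the terms of $\theta_f^ku_0w_0^\top$ with $i\le i'$. The terms with $i>i'$ have bounded coefficients. Hence
$$\|(A\tilde A)^k-\theta_f^k\,u_0w_0^\top\|\le Ck^8+o(1).$$

For large $k$, the matrix $\theta_f^{-k}(A\tilde A)^k$ is thus a small perturbation of a bounded rank-one projector. It has a simple eigenvalue within $Ck^8\theta_f^{-k}$ of $1$. The associated spectral projector $uw^\top$ is within $Ck^8\theta_f^{-k}$ of $u_0w_0^\top$, and $\|(A\tilde A)^k(I-uw^\top)\|\le Ck^8$.

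This projector commutes with $A\tilde A$, so it belongs to a real eigenvalue $\Theta$ of that matrix. Since $k$ is odd, $\Theta>0$. As $k$ can be taken arbitrarily large, all the claims follow. ∎

By symmetry, the top eigenvector $\tilde Au$ of $\tilde AA$ has overlap with $t_Y$ bounded away from zero.

### B.3. The ideal iteration

Condition on the data. The vectors in (3.3) are then jointly Gaussian and centered, and
$$\zeta_j=\frac{\mathsf c^2}\ell\zeta_{j-2}+\mathsf s^2\sqrt{\frac{\theta_f}\ell}\,A_j\zeta_{j-1}+\mathsf{sc}\Big(\sqrt{\frac{\theta_f}\ell}\,A_j\xi_{j-1}-\frac1\ell\xi_{j-2}\Big). \tag{B.3}$$

Put $(u_j,w_j)=(u,w)$ for odd $j$ and $(u_j,w_j)=\Theta^{-1/2}(\tilde Au,Aw)$ for even $j$. Then $\langle w_j,u_j\rangle=1$, $A_ju_{j-1}=\sqrt\Theta\,u_j$ and $A_jw_j=\sqrt\Theta\,w_{j-1}$. So the decomposition
$$\zeta_j=\sigma_ju_j+\zeta_j^\circ,\qquad\sigma_j=\langle w_j,\zeta_j\rangle,$$
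splits (B.3) into two separate recursions.

**The signal.** The scalar $\sigma_j$ obeys (B.3) with $A_j$ replaced by $\sqrt\Theta$, driven by noise of bounded variance. Both coefficients of the homogeneous recursion are positive. When $\Theta=\theta_f$, its larger characteristic root is $\sqrt\ell$, by the definition of $\ell$. Therefore, for $j\ge1$,
$$c\,\ell_n^{\,j}\le\operatorname{Var}\sigma_j\le C\,\ell_n^{\,j},\qquad\text{where }\ell_n\to\ell. \tag{B.4}$$

**The remainder.** We claim that
$$\max_{j\le m\log n}\big||\zeta_j^\circ|^2/n-1\big|\to0. \tag{B.5}$$
The vectors $(\mathsf c,\mathsf s)$ and $(\mathsf c/\ell,\ \mathsf s\sqrt{\theta_f/\ell})$ are distinct unit vectors. Their inner product, which is the sum of the two homogeneous coefficients in (B.3), is therefore less than $1$.

Apply Lemma B.1 with small $\varepsilon$. The matrix multiplying a Gaussian vector of index $i$ in $\zeta_j^\circ$ then has norm at most $C\varrho^{j-i}$, for some $\varrho<1$. So $\zeta_j^\circ$ has bounded covariance, and $|\zeta_j^\circ|^2/n$ concentrates exponentially around its mean.

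In computing that mean, large lags $j-i$ contribute uniformly little. At bounded lags the rank-one projections are negligible. By freeness, distinct alternating words in $A,\tilde A$ are asymptotically orthonormal for the inner product $n^{-1}\operatorname{tr}(W^\top W')$. We may therefore compute the mean by declaring all the terms "alternating word times Gaussian vector" orthonormal.

With this convention, $A_j$ maps the other site's terms isometrically to terms with a nonempty word. We show by induction that $z_j',z_j,z_{j-2},z_{j-4},\dots$ are orthonormal, and lie in the span of the speaker's own Gaussian vectors and of $A_jz_{j-1},A_jz_{j-3},\dots$. This is clear for $j=-1,0$.

At step $j$, the vector $z_{j-1}$ is orthogonal to $z_{j-3},z_{j-5},\dots$. So $A_jz_{j-1}$ is a unit vector orthogonal to the span at step $j-2$. By (3.3), $\zeta_j$ is then a unit vector orthogonal to $z_{j-2},z_{j-4},\dots$. Finally, $(z_j,z_j')$ is an orthogonal transformation of $(\zeta_j,\xi_j)$, and $\xi_j$ is new. This completes the induction and proves (B.5).

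### B.4. Coding and conclusion

The density of $\mathcal N(\mathsf s\zeta_j,\mathsf c^2I)$ with respect to $\gamma$, evaluated at $z_j$, is
$$\mathcal L_j=\exp\big(nr+\tfrac12(|z_j|^2-|\xi_j|^2)\big).$$
Fix a cap $K_j\geq 1$. The sites share a list of $\lceil nK_j\rceil$ independent standard Gaussian vectors. The speaker accepts each with probability $\min(1,\mathcal L_j/K_j)$ and sends the index of the first accepted one. That vector is used as $z_j$, and the speaker sets $\xi_j=(z_j-\mathsf s\zeta_j)/\mathsf c$.

On $\{\mathcal L_j\le K_j\}$, the selected vector has density at least $1-e^{-n}$ times the ideal density. So it suffices to show that the ideal iteration succeeds and respects the caps with probability tending to one. Message $j$ costs $\log_2K_j+O(\log n)$ bits, including a stopping flag.

Take $r<b/m$ close to $b/m$, and $\theta_f$ close to $\theta$. The equation for $\ell$ says that $\psi_{\theta_f}(\log\ell)=2r$. So $m\log\ell$ is smaller than $\kappa(b,m)$ and arbitrarily close to it.

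For small $\varepsilon'>0$, put $j_\pm=\lfloor(1\pm\varepsilon')\log n/\log\ell\rfloor$. By (B.4) and (B.5), $|\zeta_j|^2$, $|z_j|^2$ and $|\xi_j|^2$ all equal $(1+o(1))n$, uniformly over the steps $j\le j_-$. For these steps we take $K_j=e^{n(r+\varepsilon')}$.

*Case $\kappa(b,m)\le1$.* For small $\varepsilon'$, the last step $j=\lfloor m\log n\rfloor$ is at most $j_-$, and the bit budget is respected. At that step, (B.4) gives $\sigma_j^2=n^{m\log\ell+o(1)}$. The inner products of $\zeta_j^\circ$ with $t_X,t_Y$ are $O_{\mathbb P}(1)$. Hence $\mathsf O=n^{m\log\ell-1+o(1)}$, as required.

*Case $\kappa(b,m)>1$.* Arrange that $m\log\ell>1+\varepsilon'$. The speaker stops as soon as $|\zeta_j|\ge C_3\sqrt n$. By (B.4), $\sigma_{j_+}^2/n\to\infty$, so this happens by step $j_+$.

Before stopping, $\mathcal L_j\le e^{C_4n}$ with $C_4$ independent of $\varepsilon'$. We use this cap for $j_-<j\le j_+$. The total cost is at most $(mr+C\varepsilon')\,n\log_2n$ bits, which is within the budget for small $\varepsilon'$.

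At the stopping step, (B.5) shows that $\zeta_j/|\zeta_j|$ is within $4/C_3$ of $\pm u_j/|u_j|$. For large $C_3$, Lemma B.1 gives $\mathsf O\ge c$. ∎
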